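# Transductive Pairwise Classification with Fewer Labels than Eigenvectors under a Fourth-Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Jin showed that all pairwise labels of a data set can be estimated from about $s\log s$ labeled examples when the top $s$ eigenvectors of a similarity matrix are incoherent and nearly span the class indicators. We show that about $\sqrt s$ pairwise labels suffice, in polynomial time, under three conditions: the eigenspace has bounded kurtosis, the classes are balanced, and each indicator is within a small constant of its projection in mean square and mean fourth power. We then consider arbitrary pre-determined sets of pairs. For two classes and under similar conditions, recovery succeeds once the observed labels imply about $s$ entries of the label matrix by transitivity. When they imply $o(s)$ entries, low-degree polynomials cannot detect the classes on instances whose kurtosis is an arbitrarily small power of $s$.

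## 1 Introduction

Pairwise classification asks whether two examples share a class. In the transductive problem of Yang and Jin [1], we receive a similarity matrix on $n$ examples and $N$ pairwise labels among $m$ randomly chosen examples, and we must predict all other pairwise labels. They asked which property of the similarity matrix makes this possible, and how many labels it takes.

Their algorithm completes the label matrix on the $m$ examples and extends it by least squares on the top $s$ eigenvectors. Least squares needs $m\ge s$, and this looks like a natural limit, since a vector in the eigenspace has $s$ free parameters.

However, a class indicator takes only the values 0 and 1, and this constraint holds at every unlabeled example. The difficulty is to use it efficiently. Self-training can improve a rough estimate, but with $\sqrt s$ labels the initial estimate is almost entirely noise. We show how to cancel this noise when the eigenspace has small *kurtosis* $\kappa$, the largest ratio of the fourth moment of one of its vectors to the squared second moment.

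Our results are as follows. Suppose that each indicator differs from its projection on the eigenspace by at most $10^{-4}/\kappa$ in mean square and mean fourth power, and that each class holds at least a fraction $p$ of the data.

1. A polynomial-time algorithm needs only $m=\tilde O(\kappa\sqrt s+1/p)$ examples and $N=\tilde O(m/p)$ pairwise labels. Its error bound has the order that [1] obtains for $m=n$. Recovery is exact if all projection errors are below $1/4$.
2. For two classes, under the analogous approximation condition on pairs, *any* pre-determined set of pairs works if it implies $\tilde O(\kappa^4s)$ entries by transitivity.
3. With $o(s)$ implied entries, low-degree polynomials fail on instances with $\kappa=O(s^\gamma)$, for any fixed $\gamma\in(0,1)$.

The last two results explain the sampling scheme of [1]. A budget of $N$ labels can imply about $N^2$ entries when it is concentrated on a few examples, but only about $N$ when it is spent on independent pairs.

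## 2 Related Work

The closest work is [1]. It takes $m=\Omega(\mu_s s\log s)$, where $\mu_s$ is the coherence of the eigenspace, and $N=\Omega(p^{-2}m\log^2m)$. Guarantees for matrix completion with side information [2, 3, 4] also use at least order $s$ observations. This is unavoidable for real-valued matrices.

Stronger distributional assumptions can make labels unnecessary. Davis, Díaz and Wang [5] cluster a mixture of two Gaussians with unknown covariance from $\tilde O(s^2)$ unlabeled points, and conjecture that substantially fewer points do not suffice in polynomial time. Cao and Vempala [6] learn halfspaces without labels under a log-concave product assumption. Our upper bounds assume no generative model, and the eigenspace may contain many valid partitions. Our final rounding loop is the projected power iteration of [5]. Our lower bound adds pairwise labels to their model and uses the low-degree method [7], as in [8] for unlabeled data and [9] for sparse semi-supervised learning.

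Three other ideas enter the analysis.

- Kong and Valiant [10] use unbiased polynomial estimators to estimate the *error* of the best linear predictor from about $\sqrt s$ isotropic samples. Here such estimators recover the predictor itself.
- Our debiasing formula is the higher-order jackknife [11], or equivalently the polarization of a polynomial.
- Barak, Kothari and Steurer [12] obtain a square-root saving by controlling a second-moment matrix in Frobenius norm. Their algorithm finds rank-one matrices in a subspace in subexponential time. The Frobenius norm is the source of our square root too.

## 3 The Problem and A Simple Algorithm

### 3.1 Problem Definition

Let $\Omega=[n]$ be the examples, $g_1,\dots,g_r\in\{0,1\}^n$ the class indicators, and $Z=\sum_kg_kg_k^\top$ the label matrix. Let $\mathcal U$ be the span of the top $s$ eigenvectors of a symmetric similarity matrix $S$, and $P$ the orthogonal projection onto $\mathcal U$.

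The labeled examples $x_1,\dots,x_m$ are drawn independently and uniformly from $\Omega$. We observe $Z(x_i,x_j)$ for $N$ independent uniform pairs $(i,j)\in[m]^2$. The goal is to estimate $Z$. Other choices of pairs are treated in Theorem 2.

Vectors are regarded as functions on $\Omega$ with the uniform probability measure. Thus $\langle u,v\rangle=\mathbb E\,uv$ and $\|v\|_q=(\mathbb E|v|^q)^{1/q}$, and products are pointwise. Let $K_x\in\mathcal U$ be column $x$ of $nP$, so that $\langle K_x,v\rangle=v(x)$ for $v\in\mathcal U$. The Frobenius norm of a matrix or operator is not normalized.

### 3.2 A Simple Algorithm

**Recover the sub-matrix.** Join $i,j\in[m]$ when their observed label is 1, and take the connected components as the classes of the labeled examples.

**Estimate the label matrix.** Fix an integer $J\ge1$ and put $D=2J+1$. Form $D$ disjoint batches of $a=\lfloor m/D\rfloor$ labeled examples. For a class with indicator $g$, batch $j$ gives an unbiased estimate of $Pg$:

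$$h_j=\frac1a\sum_{i\in\text{batch }j}g(x_i)K_{x_i}.\tag{1}$$

The cubic $\varphi(t)=3t^2-2t^3$ fixes 0 and 1 and has zero derivative at both. Hence $u\mapsto P\varphi(u)$ is a soft self-training step. Iterating it directly would give a polynomial of exponentially large degree, so we introduce a formal variable $z$. For $u\in\mathcal U$, define

$$F_0=u,\qquad F_{t+1}=(1-z)u+zP\varphi(F_t)\bmod z^{J+1},\qquad\Psi(u)=F_J\big|_{z=1}.\tag{2}$$

We combine the batches by the jackknife:

$$\widehat f=\frac1{D!}\sum_{\emptyset\ne A\subseteq[D]}(-1)^{D-|A|}\,|A|^D\;\Psi\Big(\frac1{|A|}\sum_{j\in A}h_j\Big).\tag{3}$$

Finally we round:

$$g'\leftarrow\mathbf 1[\widehat f>\tfrac12],\quad\text{then repeat }\ g'\leftarrow\mathbf 1[Pg'>\tfrac12]\ \text{ for }\lceil\log_4|\Omega|\rceil\text{ rounds}.\tag{4}$$

---
**Algorithm 1** Transductive Pairwise Classification by Jackknifed Self-Training

1. **Input:** $S$, $s$, $J$ and the observed pairwise labels.
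2. Compute the top $s$ eigenvectors of $S$.
3. Find the connected components of the positive labels.
4. For each component $k$, compute $g'_k$ by (1)–(4).
5. **Output:** $Z'$, where $Z'_{xy}=1$ if and only if $g'_k(x)=g'_k(y)$ for all $k$.
---

**Remarks on the Algorithm.** The individual terms of (3) need not be close to $g$. Only their signed combination is accurate. We take $J$ logarithmic, so there are polynomially many terms. Running times count exact arithmetic operations once the eigenvectors are available.

## 4 Theoretical Results

Let $p$ be the smallest class fraction. As in [1], the approximation error is

$$\varepsilon=\sum_k\sum_x\big(Pg_k(x)-g_k(x)\big)^2.$$

The **kurtosis** of $\mathcal U$ is

$$\kappa=\max_{0\ne v\in\mathcal U}\|v\|_4^4/\|v\|_2^4 .$$

It is always at most $\mu_ss$, but it can be bounded independently of $s$. For example, it is at most $9^q$ for polynomials of degree $q$ on the Boolean cube [13].

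Some assumption beyond incoherence is necessary. The vectors that are constant on each of $s$ equal cells form a space with $\mu_s=1$ and $\kappa=s$. If the cells are assigned to two classes at random, then $s/2$ labeled examples leave half of the cells undetermined.

We say that $\mathcal U$ **covers** a binary vector $g$ if

$$\kappa\,\|Pg-g\|_2^2\le10^{-4}\quad\text{and}\quad\kappa\,\|Pg-g\|_4^4\le10^{-4}.\tag{5}$$

For bounded $\kappa$, this permits $\varepsilon$ to be a small constant times $n$. Below, $c$ is a sufficiently large absolute constant and $\delta\in(0,1)$.

**Theorem 1.** *Suppose that $\mathcal U$ covers $g_1,\dots,g_r$. Let $J=\lceil\log_4(3r\sqrt s/\delta)\rceil$ and*

$$m\ge c\,\kappa\sqrt s\,\ln\frac{2rs}\delta+\frac8p\ln\frac{3r}\delta,\qquad N\ge\frac{2m}p\ln\frac{6m}\delta.$$

*Algorithm 1 runs in time polynomial in $n$, $N$ and $1/\delta$. With probability at least $1-\delta$, its output agrees with $Z$ after removing at most $32\varepsilon$ examples, so that*

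$$\|Z'-Z\|_F\le8\sqrt{n\varepsilon}.$$

*On the same event, $Z'=Z$ if $\|Pg_k-g_k\|_\infty<1/4$ for every $k$.*

The error bound in [1] is $O(n\varepsilon/m+n\sqrt{\varepsilon/m})$, and exact recovery is proved there only for $\varepsilon=0$. Our requirement on $m$ improves on theirs when $\kappa$ is well below $\mu_s\sqrt s$.

Next we allow other sets of pairs. A **design** divides the labeled examples, before they are drawn, into disjoint groups of sizes $t_1,t_2,\ldots\ge2$, and reveals $Z$ within each group. It reveals

$$T=\sum_jt_j^2$$

entries. For two classes, every pre-determined set of pairs is equivalent to a design, because the labels determine $Z$ on each connected component of the graph of queried pairs.

We work on $\Omega\times\Omega$ with the space $\mathcal U\otimes\mathcal U$. Its dimension is $s^2$, its projection is $Z\mapsto PZP$, and its kurtosis is $\kappa^2$ (Lemma 1).

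**Theorem 2.** *Let $Z$ be any binary matrix covered by $\mathcal U\otimes\mathcal U$. For every design with*

$$T\ge c\,\kappa^4s\ln^3(2s/\delta),$$

*there is an algorithm running in time polynomial in $n$, $T$ and $1/\delta$ whose output satisfies, with probability at least $1-\delta$,*

$$\|Z'-Z\|_F^2\le32\|PZP-Z\|_F^2.$$

*On the same event, $Z'=Z$ if every entry of $PZP-Z$ is below $1/4$ in absolute value.*

For the lower bound, fix $\gamma\in(0,1)$ and let $s\to\infty$. Put $n=\lceil s^{2-\gamma}\rceil$, $\tau=1/s$ and $\alpha=\sqrt{1-\tau^2}$. Draw the classes $\sigma\in\{\pm1\}^n$ uniformly. Let $S=XX^\top+\mathbf 1\mathbf 1^\top$, where $X\in\mathbb R^{n\times s}$ follows one of two laws.

- Under $\mathbb P$, draw a uniform unit vector $v$. Given $v$ and $\sigma$, the rows of $X$ are independent, and row $i$ has law $\mathcal N(\alpha\sigma_iv,\,I-\alpha^2vv^\top)$.
- Under $\mathbb Q$, the entries of $X$ are independent standard Gaussians, independent of $\sigma$.

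Here we take $\mathcal U$ to be the range of $S$, which has dimension $s+1$.

**Theorem 3.** *(a) Under $\mathbb P$, with probability $1-o(1)$, we have $\kappa=O(s^\gamma)$ and $p\ge1/3$, and the covering and exact-recovery conditions of Theorems 1 and 2 hold.*

*(b) Take any design with $T=o(s)$ and any $L=o(s^\gamma)$. With probability $1-o(1)$ over the positions of the labeled examples, the following holds given these positions. Every polynomial $F$ of degree at most $L$ in $X$, with coefficients depending arbitrarily on the observed labels, satisfies*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F},$$

*uniformly in $F$.*

Any $N$ labels give $T\le4N^2$, and $N$ independent pairs give $T=4N$. Thus low-degree polynomials need order $\sqrt s$ labels under every design, and order $s$ labels on independent pairs. On these instances the upper bounds match up to a factor $s^{O(\gamma)}$. This is evidence that the exponents are optimal for polynomial time. It is not a lower bound against all algorithms, and it does not rule out fewer labels in time $s^{\mathrm{poly}(\kappa)}$.

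**Sketch of Proofs.** Self-training contracts a small ball around $Pg$ to a fixed point. The estimates (1) are typically far outside this ball: their covariance is bounded by $I/a$, whose trace is $s/a$. Its Frobenius norm, however, is only $\sqrt s/a$.

We show that pointwise products and $P$ obey the same inequalities for Frobenius norms of covariances as they do for ordinary vectors. The contraction argument therefore applies to power series in the noise. It makes every noise coefficient of $\Psi$ exponentially small in $J$. The jackknife feeds independent noise vectors to these coefficients, so their norms control the variance. The complete proofs are in the supplementary material.

## 5 Conclusions

When an eigenspace of bounded kurtosis covers balanced classes, the label matrix can be recovered efficiently from about $\sqrt s$ pairwise labels. For two classes, the number of entries implied by transitivity governs both our algorithm and the low-degree barrier. We report no experiments, and the constants are not optimized. We have not determined the best dependence on $\kappa$.

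## Supplementary Material

In Sections A and B, $\Omega$ is any finite set with the uniform measure, and $\mathcal U$ is any space of functions on it, with dimension $d$ and kurtosis $\kappa$. Put $\Lambda=\kappa^{1/4}$.

### A. A Norm for Multilinear Maps

**Lemma 1.** *For every $v$, $\|Pv\|_2\le\Lambda\|v\|_{4/3}$. The kurtosis of $\mathcal U\otimes\mathcal U$ is $\kappa^2$.*

*Proof.* By Hölder's inequality, $\|Pv\|_2^2=\langle v,Pv\rangle\le\|v\|_{4/3}\,\Lambda\|Pv\|_2$.

For $k\in\mathcal U\otimes\mathcal U$, apply the definition of $\kappa$ in $y$, then Minkowski's inequality, then the definition of $\kappa$ in $x$:

$$\mathbb E_{x,y}k^4\le\kappa\,\mathbb E_x(\mathbb E_yk^2)^2\le\kappa\big(\mathbb E_y\|k(\cdot,y)\|_4^2\big)^2\le\kappa^2\|k\|_2^4.$$

Equality holds for $k=v\otimes v$ with $v$ extremal. ∎

Fix a positive definite operator $\Gamma$ on $\mathcal U$. A *map of degree $l$* is a linear map $M:\mathcal U^{\otimes l}\to\mathbb R^\Omega$. Write $M(w)(x)=\langle M_x,w\rangle$ with $M_x\in\mathcal U^{\otimes l}$, and define

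$$k_M(x,y)=\langle M_x,\Gamma^{\otimes l}M_y\rangle,\qquad[M]_q=\|k_M\|_q^{1/2}.$$

Maps of degree zero are vectors, and for them $[v]_q=\|v\|_q$. The function $k_M$ is the integral kernel of $M\Gamma^{\otimes l}M^*$. Hence $[M]_2$ is the Schatten 4-norm of $M(\Gamma^{1/2})^{\otimes l}$, and in particular it is a norm. We multiply maps by the rule $(MM')(w\otimes w')=M(w)M'(w')$.

**Lemma 2.**

1. *$[MM']_q\le[M]_{q_1}[M']_{q_2}$ whenever $1/q=1/q_1+1/q_2$.*
2. *$[PM]_2\le[M]_2$ and $[PM]_2\le\Lambda[M]_{4/3}$.*
3. *If $M$ takes values in $\mathcal U$, then $[M]_4\le\Lambda[M]_2$.*
4. *If $M$ takes values in $\mathcal U$, and $\xi_1,\dots,\xi_l\in\mathcal U$ are independent and centered with covariances $\preceq\Gamma$, then*
$$\mathbb E\|M(\xi_1\otimes\cdots\otimes\xi_l)\|_2^2\le\sqrt d\,[M]_2^2.$$

*Proof.* Since $k_{MM'}=k_Mk_{M'}$, part 1 is Hölder's inequality on $\Omega^2$. Since $k_{PM}=(P\otimes P)k_M$, parts 2 and 3 follow from Lemma 1 for the space $\mathcal U\otimes\mathcal U$.

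The expectation in part 4 is at most $\operatorname{tr}(M\Gamma^{\otimes l}M^*)$. This operator has rank at most $d$, so its trace is at most $\sqrt d$ times its Frobenius norm, which is $[M]_2^2$. ∎

### B. Decoding from Unbiased Estimates

**Proposition 3.** *Suppose that $\mathcal U$ covers $g\in\{0,1\}^\Omega$, and let $b$ be the number of points where $|Pg-g|\ge1/4$. Let $h_1,\dots,h_D\in\mathcal U$ be independent, with mean $Pg$ and covariances $\preceq\Gamma$, where*

$$\kappa\|\Gamma\|_F\le400^{-2}.$$

*With probability at least $1-\sqrt d\,4^{-J}$, steps (2)–(4) return a vector that differs from $g$ at no more than $2b$ points.*

*Proof.* Put $f=Pg$, $e=f-g$ and $\omega=1-2g\in\{\pm1\}^\Omega$. By (5),

$$\|e\|_2\le0.01\Lambda^{-2},\qquad\|e\|_4\le0.1\Lambda^{-1}.$$

**Step 1: bounds on one self-training step.** Define $\Phi(H)=P\varphi(f+H)-f$. Since $\varphi(g+t)=g+3\omega t^2-2t^3$,

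$$\Phi(H)=P\big[(3\omega e^2-2e^3)+6(\omega e-e^2)H+(3\omega-6e)H^2-2H^3\big].\tag{6}$$

Write $|M|=\Lambda^2[M]_2$. For $\mathcal U$-valued maps $M,M',M''$ of any degrees, Lemma 2 gives

$$\begin{aligned}
|P(3\omega e^2-2e^3)|&\le\Lambda^3\big(3\|e\|_2\|e\|_4+2\|e\|_4^3\big)\le0.005,\\
|P(6(\omega e-e^2)M)|&\le6\Lambda^2\big(\|e\|_2+\|e\|_4^2\big)|M|\le0.12\,|M|,\\
|P((3\omega-6e)MM')|&\le\big(3+6\Lambda\|e\|_4\big)|M||M'|\le3.6\,|M||M'|,\\
|P(2MM'M'')|&\le2\,|M||M'||M''|.
\end{aligned}\tag{7}$$

For the term $3\omega MM'$ we used the first inequality of part 2. For all other terms we used the second.

**Step 2: a contraction on power series.** Consider formal series $H=\sum_{j,l\ge0}z^jH_{j,l}$, where $H_{j,l}$ is a $\mathcal U$-valued map of degree $l$. Those with finite norm

$$\|H\|_*=\sum_{j,l}2^j|H_{j,l}|$$

form a Banach space. Multiply series by the Cauchy rule. By the triangle inequality, (7) remains true with $\|\cdot\|_*$ in place of $|\cdot|$, so (6) defines $\Phi$ on this space.

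Let $\mathcal B$ be the closed ball of radius $\eta=0.04$. For $H,H'\in\mathcal B$,

$$\|\Phi(H)\|_*\le0.005+0.12\eta+3.6\eta^2+2\eta^3<0.016,$$

$$\|\Phi(H)-\Phi(H')\|_*\le(0.12+7.2\eta+6\eta^2)\|H-H'\|_*\le0.42\,\|H-H'\|_*.$$

Thus $\Phi$ has a unique fixed point in $\mathcal B$. It also preserves the closed set of constant series in $\mathcal B$, those supported on $j=l=0$. The fixed point is therefore a vector $h^*\in\mathcal U$, and $|h^*|<0.016$.

The identity map of $\mathcal U$ has degree one, and $|\mathrm{id}|=(\kappa\|\Gamma\|_F)^{1/2}\le1/400$. Define

$$G(H)=(1-z)\,\mathrm{id}+z\,\Phi(H).$$

Multiplication by $z$ doubles the norm. On $\mathcal B$ we therefore have $\|G(H)\|_*\le3/400+0.032<\eta$, and $G$ has Lipschitz constant at most $0.84$. Let $H^*\in\mathcal B$ be its fixed point.

Setting $z=1$ does not increase the norm and commutes with $\Phi$. It also removes the term $(1-z)\,\mathrm{id}$. Hence $H^*|_{z=1}$ is a fixed point of $\Phi$ in $\mathcal B$, and so

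$$H^*\big|_{z=1}=h^*.\tag{8}$$

**Step 3: truncation.** The coefficient of $z^0$ in $H^*$ is $\mathrm{id}$. The coefficient of $z^j$ in $G(H)$ depends only on earlier coefficients of $H$. By induction, $G^t(\mathrm{id})\equiv H^*\pmod{z^{t+1}}$.

A second induction shows that the coefficient of $z^j$ in $H^*$ has degree at most $2j+1$. Indeed, a product of at most three coefficients whose indices sum to $j-1$ has degree at most $2(j-1)+3$.

For $u=f+\xi$, recursion (2) is the iteration of $G$ modulo $z^{J+1}$, shifted by $f$, with each map of degree $l$ evaluated at $\xi^{\otimes l}$. By (8), the truncation of $H^*$ at $z=1$ equals $h^*$ minus the discarded terms with $j>J$. Consequently there are $\mathcal U$-valued maps $\Delta_l$ of degree $l$ such that, for every $\xi\in\mathcal U$,

$$\Psi(f+\xi)=f+h^*+\sum_{l=0}^D\Delta_l(\xi^{\otimes l}),\qquad\sum_{l=0}^D|\Delta_l|\le2^{-J-1}\eta=0.02\cdot2^{-J}.\tag{9}$$

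This is a polynomial identity, so it does not require $\xi$ to be small.

**Step 4: the jackknife.** Put $\xi_j=h_j-f$, and let $\bar\xi_A$ be the average of the $\xi_j$ over $j\in A$. For $0\le l\le D$,

$$|A|^D\Delta_l(\bar\xi_A^{\otimes l})=\sum_{(i_1,\dots,i_D)\in A^D}\Delta_l(\xi_{i_1}\otimes\cdots\otimes\xi_{i_l}).$$

In the alternating sum (3), a sequence with range $B$ receives the coefficient $\sum_{A\supseteq B}(-1)^{D-|A|}$. This is 1 if $B=[D]$ and 0 otherwise. Only permutations $\pi$ of $[D]$ survive, and constants are reproduced:

$$\widehat f-f-h^*=\sum_{l=0}^D\frac1{D!}\sum_\pi\Delta_l(\xi_{\pi(1)}\otimes\cdots\otimes\xi_{\pi(l)}).$$

Every term now has independent arguments. By Minkowski's inequality, Lemma 2(4) and (9),

$$\big(\mathbb E\|\widehat f-f-h^*\|_2^2\big)^{1/2}\le d^{1/4}\,2^{-J}\cdot0.02\,\Lambda^{-2}.$$

By Markov's inequality, with probability at least $1-\sqrt d\,4^{-J}$,

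$$\|\widehat f-g\|_2\le(0.02+0.016+0.01)\Lambda^{-2}<0.05\,\Lambda^{-2}.$$

**Step 5: rounding.** On this event, the first rounding errs on a fraction at most $4\|\widehat f-g\|_2^2\le0.01/\kappa$ of $\Omega$.

Suppose that the current $g'$ errs on a fraction $\theta\le0.01/\kappa$. By Lemma 1,

$$\|P(g'-g)\|_4\le\Lambda^2\|g'-g\|_{4/3}=\Lambda^2\theta^{3/4}.$$

Since $Pg'=g+e+P(g'-g)$, the next round can err only where $|e|\ge1/4$ or $|P(g'-g)|\ge1/4$. Put $\beta=b/|\Omega|$. The next error fraction is at most

$$\beta+256\kappa^2\theta^3\le\beta+\theta/4.$$

Because $\beta\le16\|e\|_2^2\le0.0016/\kappa$, this is again at most $0.01/\kappa$. After $\lceil\log_4|\Omega|\rceil$ rounds, the number of errors is at most $4b/3+0.01$. It is an integer, so it is at most $2b$. ∎

### C. Proof of Theorem 1

By the Chernoff bound, every class occupies at least $pm/2$ positions of $[m]$, except with probability $re^{-pm/8}\le\delta/3$.

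Consider a class with $t\ge pm/2$ positions. A given split of it into parts of sizes $j\le t/2$ and $t-j$ is crossed by no observed pair with probability at most

$$e^{-2Nj(t-j)/m^2}\le q^j,\qquad q=e^{-Np/(2m)}\le\frac\delta{6m}.$$

The class is therefore disconnected with probability at most $\sum_{j\ge1}(tq)^j\le2tq$. Summing over the classes gives at most $2mq\le\delta/3$. Outside these two failure events, the components are the true classes of the labeled examples.

Now define (1) using a true indicator $g_k$. The $h_j$ are independent, and for $v\in\mathcal U$,

$$\mathbb E\langle h_j,v\rangle=\langle g_k,v\rangle,\qquad\operatorname{Var}\langle h_j,v\rangle\le\|v\|_2^2/a.$$

Thus they have mean $Pg_k$, and we may take $\Gamma=I/a$, with $\|\Gamma\|_F=\sqrt s/a$. For large enough $c$ we have $a\ge400^2\kappa\sqrt s$. Proposition 3 then succeeds for all classes, except with probability $r\sqrt s\,4^{-J}\le\delta/3$.

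When all three events hold, at most $2\sum_kb_k\le32\varepsilon$ examples receive a wrong value in some $g'_k$, where $b_k$ is the count $b$ for class $k$. All errors of $Z'$ lie in their rows and columns, so $\|Z'-Z\|_F^2\le64n\varepsilon$. If every $b_k$ is zero, there are no errors.

Finally, (3) has fewer than $2^D\le24r\sqrt s/\delta$ terms, and each evaluation of $\Psi$ takes $O(J^3n+J^2ns)$ operations. ∎

### D. Proof of Theorem 2

Take $J=\lceil\log_4(s/\delta)\rceil$ and $D=2J+1$. A *block of side $a$* consists of two disjoint sets of $a$ positions in one group, together with the $a^2$ pairs between them. We form $D$ batches of blocks, using each position at most once.

- A group of size $t\ge2D$ gives every batch one block of side $\lfloor t/(2D)\rfloor\ge t/(4D)$.
- Each smaller group gives one block of side 1. These blocks are dealt to the batches in turn.

A smaller group contributes at most $4D^2$ to $T$. Hence every batch contains at least $T/(16D^3)-1$ pairs. For large enough $c$, this is at least $W_0=9\cdot400^4\kappa^4s$.

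For a batch with $W$ pairs, let $h$ be the average of $Z(x,y)\,K_x\otimes K_y$ over its pairs. These $D$ estimates are independent and have mean $PZP$.

To bound their covariance, let $Z_x=Z(x,\cdot)$ and $Z^y=Z(\cdot,y)$. Define the operator

$$V=\mathbb E_x[w_xw_x^*]+\mathbb E_y[w'_yw_y'^*],\qquad w_x=K_x\otimes PZ_x,\quad w'_y=PZ^y\otimes K_y.$$

For $v\in\mathcal U\otimes\mathcal U$,

$$\langle v,Vv\rangle=\mathbb E_x(\mathbb E_yZv)^2+\mathbb E_y(\mathbb E_xZv)^2.$$

The squared Frobenius norm of the first summand of $V$ is

$$\mathbb E_{x,x'}K_x(x')^2\langle PZ_x,PZ_{x'}\rangle^2\le\mathbb E_{x,x'}K_x(x')^2=s.$$

The same holds for the second, so $\|V\|_F\le2\sqrt s$.

Two pairs are independent unless they share a position. The sum of $Zv$ over a block of side $a$ therefore has variance at most $a^2\|v\|_2^2+a^3\langle v,Vv\rangle$. Within a batch, $\sum a^2=W$ and $\sum a^3\le W^{3/2}$. Hence

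$$\operatorname{Cov}(h)\preceq\Gamma:=\frac I{W_0}+\frac V{\sqrt{W_0}},\qquad\|\Gamma\|_F\le\frac s{W_0}+2\sqrt{\frac s{W_0}}\le\frac1{400^2\kappa^2}.$$

Apply Proposition 3 to $\mathcal U\otimes\mathcal U$, with $d=s^2$ and kurtosis $\kappa^2$. The failure probability is at most $s\,4^{-J}\le\delta$. We have $b\le16\|PZP-Z\|_F^2$, and $b=0$ under the entrywise condition. The jackknife has $O(s/\delta)$ terms. ∎

### E. Proof of Theorem 3

**Part (a).** After a rotation of $\mathbb R^s$, the space $\mathcal U$ is the column space of $Y=[\mathbf 1,\,y,\,G]$. Here $y=\alpha\sigma+\tau\zeta$, and $\zeta\in\mathbb R^n$ and $G\in\mathbb R^{n\times(s-1)}$ are independent standard Gaussian arrays.

We use two standard estimates [14], each valid with probability $1-o(1)$. The singular values of $G$ are $\sqrt n\pm O(\sqrt s)$. By Chevet's inequality and Gaussian concentration, every unit vector $w$ satisfies

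$$\Big(\sum_i(Gw)_i^4\Big)^{1/4}=O(n^{1/4}+\sqrt s).$$

The Euclidean norms of $G^\top\mathbf 1/n$ and $G^\top y/n$ are $O(\sqrt{s/n})=o(1)$. With the first estimate and the law of large numbers, this gives $Y^\top Y/n=I+o(1)$ in operator norm. The second estimate and $\|y\|_4=O(1)$ then give $\kappa=O(1+s^2/n)=O(s^\gamma)$. Both class fractions tend to $1/2$.

Each indicator $(\mathbf 1\pm\sigma)/2$ differs from an element of $\mathcal U$ by $\pm\tau\zeta/(2\alpha)$. Its projection error $e$ therefore satisfies $\|e\|_2=O(1/s)$ and $\|e\|_\infty\le\sqrt n\,\|e\|_2=o(1)$.

The matrix $PZP-Z$ is the sum of $eg^\top+ge^\top+ee^\top$ over the two classes, so it obeys the same two bounds as a function on $\Omega^2$. Since $\kappa^2/s^2\to0$, all the required conditions follow.

**Part (b).** The same example may be drawn in several groups. Merge groups that share an example, and let $T'$ be the sum of the squared sizes of the resulting sets.

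A given sequence of distinct groups, of sizes $t_0,\dots,t_j$, has all consecutive members overlapping with probability at most $\prod_{i<j}(t_it_{i+1}/n)$. Multiplying by $t_0t_j$ and summing over sequences gives

$$\mathbb E\,T'\le\sum_{j\ge0}T^{j+1}/n^j\le2T.$$

Thus $T'=o(s)$ with probability $1-o(1)$. Fix such positions, and regard every unlabeled example as a singleton set.

The observed labels have the same law under $\mathbb P$ and $\mathbb Q$. They determine $\sigma$ up to one uniform sign for each set. Condition on them. After flipping some rows of $X$, which preserves both $\mathbb Q$ and degrees, we may assume that $\sigma$ is constant on each set.

Let $H_k$ be the orthonormal Hermite polynomials. Given $v$ and $\sigma_i$, the likelihood ratio of row $X_i$ is

$$\sum_ka_k\sigma_i^kH_k(v^\top X_i),\qquad a_k=\alpha^kH_k(1).$$

We have $a_0=1$, $a_1^2\le1$ and $a_2=0$. Cramér's inequality $|H_k(x)|\le1.09\,e^{x^2/4}$ [15, 22.14.17] gives $a_k^2\le2$ for all $k$. Put

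$$A(u)=\sum_{k\text{ even}}a_k^2u^k,\qquad B(u)=\sum_{k\text{ odd}}a_k^2u^k,\qquad R(u)=\prod_{\text{sets}}\frac{(A+B)^t+(A-B)^t}2,$$

where $t$ is the size of the set. The coefficients $R_j$ of $R$ are nonnegative.

For unit vectors $v,v'$ with $\rho=v^\top v'$, we have

$$\mathbb E_{\mathbb Q}H_k(v^\top X_i)H_l(v'^\top X_i)=\mathbf 1[k=l]\,\rho^k.$$

Let $\mathcal L$ be the projection of the conditional likelihood ratio onto polynomials of degree at most $L$. Averaging over two independent copies of $v$ and of the signs gives

$$\mathbb E_{\mathbb Q}(\mathcal L-1)^2=\sum_{j=1}^LR_j\,\mathbb E\rho^j\le\sum_{j=1}^LR_j\,(j/s)^{j/2}.\tag{10}$$

Here the odd moments of $\rho$ vanish, and the even moments are at most $(j-1)!!/s^{j/2}$.

For $0<u\le1/2$ we have $1\le A(u)\le1+3u^4$ and $B(u)\le2u$. A singleton contributes the factor $A$ to $R$. Any other set contributes at most $A^t\cosh(tB)\le A^te^{2t^2u^2}$. Therefore

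$$R_j\le u^{-j}R(u)\le u^{-j}\exp(3nu^4+2T'u^2).$$

Since $Ln/s^2$, $T'/s$ and $L/s$ all tend to zero, we can choose $\lambda\to\infty$ so slowly that

$$3\lambda^4Ln/s^2+2\lambda^2T'/s\le1,\qquad\lambda^2L/s\le1/4.$$

Taking $u=\lambda\sqrt{j/s}$ bounds the $j$th term of (10) by $\lambda^{-j}\exp(j)$. The sum is $o(1)$, whatever the observed labels are.

Finally, average over the labels. For every $F$ in the statement,

$$\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F=\mathbb E_{\mathbb Q}\big[(\mathcal L-1)(F-\mathbb E_{\mathbb Q}F)\big],$$

and the Cauchy–Schwarz inequality completes the proof. ∎
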